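# Gradient Flow Passes Below the Typical Minima: mixed even single-index losses at large sample ratio, and applications to phase retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether gradient flow on a high-dimensional empirical risk stops at the energy of the most numerous minima. Maillard, Bonnaire and Biroli observed a close agreement between the two in phase retrieval, and adopted it as a working hypothesis. We prove that the hypothesis fails once the sample ratio $\alpha=n/d$ is a large constant.

The result covers Gaussian single-index models with a smooth, non-degenerate, even loss. The loss must be a nonnegative quartic term plus a term of bounded curvature, and contain at least two non-constant Hermite degrees. This includes their phase retrieval loss. The typical minima are those of the annealed Kac–Rice formula for zero-overlap critical points with a nonnegative Hessian bulk. In a dimension-free time, and while still uncorrelated with the signal, the flow passes strictly below their energy, to levels of strictly smaller complexity. For their loss the excess depth is below 8% as $\alpha\to\infty$.

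The main step is an inequality for the zero-temperature Cugliandolo–Kurchan equations, proved without an aging ansatz. It also applies to every spherical spin glass with a finite, non-pure mixture $\xi$ and no field, where gradient flow goes strictly beyond the depth $2\xi'(1)\sqrt{\xi''(1)}/(\xi'(1)+\xi''(1))$.

## 1 Introduction

The Kac–Rice method counts the minima of a random landscape at each energy. It usually finds a whole band of energies, and it does not say where in this band a descent algorithm will stop. A prediction for the dynamics therefore needs a rule that selects among the minima.

Maillard, Bonnaire and Biroli [1] computed this band for phase retrieval and compared it with simulations. Gradient descent was trapped very near the *typical* energy, where the complexity is largest. The law of the labels also matched the typical one. They proposed that the typical minima are the dynamically relevant ones, and used these minima to predict the recovery threshold.

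Is this agreement exact? We show that at large sample ratio it is not, and that the error has the same sign for all the losses we consider: the flow goes deeper.

### 1.1 The setting: even single-index losses and phase retrieval

Let $x_1,\dots,x_n$ be i.i.d. $\mathcal N(0,I_d)$, let $\theta^\star\in\mathcal S^{d-1}$, and put $y_i^\star=x_i\cdot\theta^\star$. We study

$$\hat R(\theta)=\frac1n\sum_{i=1}^n\ell(x_i\cdot\theta,y_i^\star),\qquad \theta\in\mathcal S^{d-1},\qquad n/d\to\alpha .$$

Primes on $\ell$ denote derivatives in its first argument. The symbol $\mathbb E$ without subscript refers to $(y,y^\star)\sim\mu_0=\mathcal N(0,I_2)$, unless other variables are specified. We set $e_0=\mathbb E\ell$.

**Assumption A.** The loss is smooth and even in each variable, and all its derivatives grow at most polynomially. It has the form

$$\ell(y,y^\star)=u(y^\star)\,y^4+\ell_\circ(y,y^\star),\qquad u\ge0,$$

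where $u$, $\ell_\circ''$, $\ell_\circ'''$ and $\ell(0,y^\star)/(1+y^{\star2})$ are bounded. Finally, $\mathbb E|\ell'|^{-s}<\infty$ for some $s>0$.

For every $a>0$, the assumption holds for the loss of [1],

$$\ell_a(y,y^\star)=\frac{(y^2-y^{\star2})^2}{a+y^{\star2}} .$$

Expand $\ell=\sum_p\hat\ell_p(y^\star)h_p(y)$ in orthonormal Hermite polynomials, and define

$$c_p=\mathbb E\hat\ell_p^{\,2},\qquad \xi(x)=\sum_{p\ge2}c_px^p,\qquad \xi_1=\xi'(1),\qquad\xi_2=\xi''(1).$$

We call $\ell$ and $\xi$ *mixed* if at least two of the $c_p$, $p\geq2$, are nonzero. In that case $\xi_2>\xi_1$. If $\omega,\tilde\omega$ are standard Gaussians with correlation $x$, independent of $y^\star$, then

$$\mathbb E[\ell'(\omega,y^\star)\ell'(\tilde\omega,y^\star)]=\xi'(x),\qquad \mathbb E[\ell''(\omega,y^\star)\ell''(\tilde\omega,y^\star)]=\xi''(x).\tag{1}$$

**The dynamics –** The *free flow* is the gradient flow of $\hat R$ on the sphere. The *pinned flow* is its gradient flow on the equator $\{\theta\cdot\theta^\star=0\}$, which is the continuous-time form of the burn-in protocol of [1, 2]. Each starts from a uniform point independent of the data.

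**The complexity –** Let $\nu$ be a law on $\mathbb R^2$ with finite relative entropy $H(\nu|\mu_0)$ and with $\mathbb E_\nu\ell'^2<\infty$. Put $t(\nu)=\mathbb E_\nu[y\ell']$. Let $\mu_\alpha[\nu]$ be the limiting spectral law of $\frac1n\sum_iF_iz_iz_i^\top$. Here the $z_i$ are standard Gaussian in $\mathbb R^d$, and the $F_i$ are independent copies of $\ell''$ under $\nu$. Call $\nu$ *feasible* if

$$\mathbb E_\nu[y^\star\ell']=0\qquad\text{and}\qquad\operatorname{supp}\mu_\alpha[\nu]\subseteq[t(\nu),\infty).$$

Define

$$\Phi_\alpha(\nu)=\frac{1+\log\alpha}2-\frac12\log\mathbb E_\nu\ell'^2+\int\log\big(w-t(\nu)\big)\,\mu_\alpha[\nu](\mathrm dw)-\alpha H(\nu|\mu_0),$$

$$\Sigma_\alpha(e)=\sup\{\Phi_\alpha(\nu):\ \nu\text{ feasible},\ \mathbb E_\nu\ell=e\}.$$

This is the formula of [1], based on [3, 4], for the annealed complexity of critical points of sub-extensive index at overlap $0$. We take it as our definition.

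The refined complexity of minima in [1], denoted here by $\tilde\Sigma_\alpha$, adds the constraint $\mathbb E_\nu[y^{\star2}\ell''-y\ell']\ge0$. For $\ell_{0.01}$, that paper finds the constraint inactive at the typical energy up to $\alpha\approx7$. We say that the equator is *stable* if $\mathbb E[(y^{\star2}-1)\ell'']>0$.

### 1.2 Summary of contributions

**The flow does not stop at the typical energy –** Our main result is the following.

**Theorem 1.** *Let $\ell$ be mixed and satisfy Assumption A. There are $T,c,\alpha_0>0$, depending only on $\ell$, such that for every $\alpha\ge\alpha_0$ some energy $e_\alpha$ has the following two properties.*

*(i) With high probability, both flows satisfy $\hat R(\theta(t))\le e_\alpha$ for all $t\ge T\sqrt\alpha$. Their overlap with $\theta^\star$ at time $T\sqrt\alpha$ tends to $0$ in probability.*

*(ii) For every $e\le e_\alpha+c/\sqrt\alpha$, we have $\Sigma_\alpha(e)\le\sup\Sigma_\alpha-c$.*

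*If the equator is stable, (ii) also holds for $\tilde\Sigma_\alpha$.*

The typical energy itself lies at a distance of order $1/\sqrt\alpha$ below $e_0$. The discrepancy therefore appears at leading order. In the annealed count, the levels reached by the flow carry an exponentially small fraction of the minima.

**Limits of the statics and of the dynamics –** We compute the large-$\alpha$ limit of the Kac–Rice formula (Theorem 2) and of the flow (Theorem 3). The quartic term is included without truncating the loss. The limits also show that the flow aligns predicted and true labels more strongly than the typical minima do.

**An inequality for mixed spherical spin glasses –** The comparison rests on Theorem 4, a strict lower bound on the final depth of the limiting dynamics. It holds for all mixed $\xi$ with rapidly decaying coefficients, even or not.

### 1.3 Related works

Kac–Rice formulas for empirical risks were developed in [3, 4, 5] and evaluated for phase retrieval in [1]. Mean-field equations for gradient flow on such risks were proved in [6]. The energies attainable by specially designed message-passing algorithms are studied in [7]. We know of no earlier rigorous separation between the energy of the flow and the typical Kac–Rice energy.

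For spherical spin glasses, Auffinger and Ben Arous [8] computed the annealed complexity of minima. The constants in Theorem 2 are those of their Gaussian model.

The dynamical equations are due to Crisanti, Horner and Sommers [9] and to Cugliandolo and Kurchan [10]. They were proved for Langevin dynamics in [11]. The series for the response and the positivity properties in Lemma 1 go back to [12, 13].

Energy bounds for the dynamics were obtained in [14]. For pure models, Sellke [15] proved that low-temperature Langevin dynamics reaches exactly the threshold energy, which there equals the typical one. For mixed models, the best general guarantee that we know is the depth $E_\infty^-$ of Huang and Sellke [16]. It is the shallow end of an interval centered at the typical depth. Theorem 4 places gradient flow strictly beyond that center.

The Cugliandolo–Kurchan ansatz predicts a discrepancy of the sign that we prove. Numerical work shows, however, that this ansatz is not reliable for mixed models [17, 18]. See [19] for a non-rigorous comparison of descent with the complexity of marginal minima.

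### 1.4 Organization of the paper

Section 2 describes the typical minima. Section 3 describes the flow, proves the main inequality and Theorem 1, and gives applications. Section 4 discusses limitations. The two limit theorems are proved in Appendices A and B.

### 1.5 Notations

- "With high probability" (w.h.p.) refers to $d\to\infty$ at fixed $\alpha$.
- $\operatorname{grad}$ is the Riemannian gradient, and $\nabla$ is the Euclidean one.
- $\mathrm{sc}$ is the centered semicircle law of variance $\xi_2$.
- A function has *quadratic growth* if its absolute value is at most a constant times $1+y^2+y^{\star2}$.
- Constants do not depend on $d$ or $\alpha$.

## 2 The typical minima via the Kac–Rice formula

Define

$$\chi_{\rm typ}=\frac{2\sqrt{\xi_2}}{\xi_1+\xi_2},\qquad E_{\rm typ}=\xi_1\chi_{\rm typ},\qquad \Sigma_\infty=\frac12\log\frac{\xi_2}{\xi_1}-\frac{\xi_2-\xi_1}{\xi_2+\xi_1}.$$

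For mixed $\xi$ we have $E_{\rm typ}<\sqrt{\xi_1}$ and $\Sigma_\infty>0$.

The mean of the Hessian spectrum is governed by

$$G=\ell''-y\ell'=-\sum_pp\,\hat\ell_p\,h_p .$$

This function satisfies $\mathbb EG=0$, $\mathbb EG^2=\xi_1+\xi_2$ and $\mathbb E[\ell G]=-\xi_1$.

**Theorem 2.** *Let $\ell$ be mixed and satisfy Assumption A. Then $\sup\Sigma_\alpha\to\Sigma_\infty$ as $\alpha\to\infty$. If the equator is stable, also $\sup\tilde\Sigma_\alpha\to\Sigma_\infty$.*

*Suppose that, along a sequence $\alpha\to\infty$, feasible laws $\nu_\alpha$ satisfy $\Phi_\alpha(\nu_\alpha)\to\Sigma_\infty$. Then*

$$\sqrt\alpha\,(e_0-\mathbb E_{\nu_\alpha}\ell)\to E_{\rm typ},\qquad \sqrt\alpha\,(\mathbb E_{\nu_\alpha}f-\mathbb Ef)\to\chi_{\rm typ}\,\mathbb E[fG]$$

*for every measurable $f$ of quadratic growth.*

The typical label law is thus the cheapest tilt of $\mu_0$ that moves the left edge of the Hessian spectrum to zero. A single susceptibility $\chi_{\rm typ}$ serves all the Hermite degrees. The flow does not share this property.

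## 3 Testing the typical minima: gradient flow dynamics

### 3.1 A deterministic model of the flow

The following construction applies to any nonzero $\xi=\sum_{p\ge2}c_px^p$ with $c_p\ge0$ and $\sum_pp^kc_p<\infty$ for all $k$. Assumption A implies this decay.

Let $\mathcal H$ be a separable infinite-dimensional Hilbert space, with a unit vector $\sigma_0$. Choose linear isometries $J_p:\mathcal H^{\otimes(p-1)}\to\sigma_0^\perp$ with mutually orthogonal ranges. For $\|\sigma\|\le1$, set

$$\eta(\sigma)=\sum_p\sqrt{pc_p}\;J_p\,\sigma^{\otimes(p-1)},\qquad \mathcal E(\sigma)=\langle\sigma,\eta(\sigma)\rangle .$$

All termwise derivatives are bounded on the unit ball. By construction,

$$\langle\eta(\sigma),\eta(\tilde\sigma)\rangle=\xi'(\langle\sigma,\tilde\sigma\rangle),\qquad D\eta(\sigma)^*\eta(\tilde\sigma)=\xi''(\langle\sigma,\tilde\sigma\rangle)\,\tilde\sigma,\qquad D\eta(\sigma)^*\sigma_0=0.\tag2$$

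Let $\sigma(t)$ be the gradient ascent of $\mathcal E$ on the unit sphere, started at $\sigma_0$:

$$\dot\sigma=V(\sigma)=\eta(\sigma)+D\eta(\sigma)^*\sigma-\lambda\sigma,\qquad\lambda=\langle\sigma,\nabla\mathcal E(\sigma)\rangle .$$

The field $V$ is bounded and Lipschitz, so the solution is global.

The *depth* $E(t)=\mathcal E(\sigma(t))$ satisfies $E(0)=0$, $\dot E=\|V\|^2$ and $E\le\|\eta\|=\sqrt{\xi_1}$. Hence

$$E(t)\uparrow E_{\rm GF}\le\sqrt{\xi_1}.$$

Since $\|V(\sigma(t))\|^2$ is integrable and Lipschitz in $t$, we also have $V(\sigma(t))\to0$.

### 3.2 Correlation and response

Write $C(t,s)=\langle\sigma(t),\sigma(s)\rangle$ and $\eta(t)=\eta(\sigma(t))$. For $t\ge s$, define the response $K$ by $K(s,s)=1$ and

$$\partial_tK(t,s)=-\lambda(t)K(t,s)+\int_s^tK(t,v)\,\xi''(C(t,v))\,K(v,s)\,\mathrm dv.\tag3$$

To solve this equation, factor out $\exp(-\int_s^t\lambda)$ and iterate. This gives a series whose term of order $0$ is $1$. Its $k$-th term is a sum, over non-crossing pairings, of integrals of products of $k$ factors $\xi''(C)$. That term is at most

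$$\mathrm{Cat}_k\,\frac{\xi_2^k(t-s)^{2k}}{(2k)!}$$

in absolute value, with equality when $C\equiv1$. Here $\mathrm{Cat}_k$ is the $k$-th Catalan number. These bounds sum to $\int e^{x(t-s)}\,\mathrm{sc}(\mathrm dx)$, so $K$ is globally defined.

**Lemma 1.** *We have $K>0$ and $C>0$, and*

$$\sigma(t)=K(t,0)\,\sigma_0+\int_0^tK(t,s)\,\eta(s)\,\mathrm ds.\tag4$$

*Consequently, with $K=K(t,s)$ and $C=C(t,s)$,*

$$V(\sigma(t))=\eta(t)+\int_0^tK\xi''(C)\,\sigma(s)\,\mathrm ds-\lambda(t)\sigma(t),\tag5$$

$$E(t)=\int_0^tK\,\xi'(C)\,\mathrm ds,\qquad\lambda(t)-E(t)=\int_0^tK\,C\,\xi''(C)\,\mathrm ds.\tag6$$

*Proof.* Let $\Delta(t)$ be the left side of (4) minus the right side. By (2) and (3),

$$\dot\Delta=-\lambda\Delta+D\eta(\sigma)^*\Delta+\int_0^tK(t,v)\,\xi''(C(t,v))\,\Delta(v)\,\mathrm dv,\qquad\Delta(0)=0 .$$

Gronwall's lemma gives $\Delta=0$. Equations (5) and (6) then follow from (2).

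Suppose that $C\ge0$ on $[0,t_0]^2$. The series shows that $K>0$ there. By (4) and (2), we then have $C(t,s)\ge K(t,0)K(s,0)>0$ on this closed square. Positivity extends to a larger square by continuity, and hence holds at all times. ∎

**Lemma 2.** $\liminf_{t\to\infty}\lambda(t)\ge2\sqrt{\xi_2}$.

*Proof.* Take $t_m\to\infty$ with $\lambda(t_m)\to\bar\lambda$, and fix $\tau>0$. Since $V\to0$, we have $C\to1$ and $\lambda\to\bar\lambda$ uniformly on the window $[t_m,t_m+\tau]$. The series for $K$ then gives, uniformly for $0\le v\le\tau$,

$$K(t_m+\tau,\,t_m+\tau-v)\to\int e^{(x-\bar\lambda)v}\,\mathrm{sc}(\mathrm dx).$$

By (6) and positivity,

$$\xi_1\int_0^\tau\!\!\int e^{(x-\bar\lambda)v}\,\mathrm{sc}(\mathrm dx)\,\mathrm dv\le\sqrt{\xi_1}.$$

This holds for every $\tau$, which forces $\bar\lambda\ge2\sqrt{\xi_2}$. ∎

We can now relate the model to the empirical risk. Let $\varphi$ be smooth and bounded, with bounded derivatives. Define

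$$Q_\varphi(\theta)=\frac1n\sum_i\varphi(y_i^\star)\big((x_i\cdot\theta)^2-1\big),\qquad\chi(t)=\int_0^tK(t,s)\,C(t,s)\,\mathrm ds .$$

The statistic $Q_\varphi$ measures how the size of the predicted labels depends on the true labels.

**Theorem 3.** *Let $\ell$ satisfy Assumption A, and fix $\varphi$ and $T,\varepsilon>0$. For all large enough $\alpha$, the position $\theta=\theta(T\sqrt\alpha)$ of either flow satisfies, with high probability,*

$$\big|\sqrt\alpha\,(e_0-\hat R(\theta))-E(T)\big|\le\varepsilon,\qquad\big|\sqrt\alpha\,Q_\varphi(\theta)+2\chi(T)\,\mathbb E[\varphi\ell'']\big|\le\varepsilon .$$

*Moreover, $\theta\cdot\theta^\star\to0$ in probability.*

### 3.3 The main inequality

By (6), the flow acquires the degree $p$ with susceptibility $\int KC^{p-1}\,\mathrm ds$, which decreases with $p$. Low degrees yield more depth per unit of $\lambda$. Since $\lambda$ must reach $2\sqrt{\xi_2}$, the flow ends at least as deep as the typical minima. To obtain a strict inequality, we show that stationarity requires some response at correlations away from both $0$ and $1$.

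Let $\bar p(x)=x\xi''(x)/\xi'(x)$. This is the mean of $p-1$ under weights proportional to $pc_px^{p-1}$, and $x\bar p'(x)$ is the corresponding variance. For mixed $\xi$, the function $\bar p$ is therefore strictly increasing, with $\bar p'(1)>0$. It follows that

$$\gamma=\inf_{0<x<1}\frac{\bar p(1)/\bar p(x)-1}{1-x^2}>0 .$$

**Theorem 4.** *For every mixed $\xi$ as in Section 3.1,*

$$E_{\rm GF}-E_{\rm typ}\ \ge\ \frac{\gamma\sqrt{\xi_1}}{\xi_2(\xi_1+\xi_2)}\,\big(\xi_1-E_{\rm GF}^2\big)^2 .$$

*In particular, $E_{\rm typ}<E_{\rm GF}\le\sqrt{\xi_1}$.*

*Proof.* Fix $t$. All integrals below are over $s\in[0,t]$. Put

$$I=\int K\,C\,\xi''(C)\,(1-C^2)\,\mathrm ds\ \geq 0.$$

*Step 1: response at intermediate correlations gives extra depth.* The definition of $\gamma$ reads

$$\bar p(1)\,\xi'(x)-x\xi''(x)\ge\gamma\,x\xi''(x)(1-x^2).$$

Set $x=C(t,s)$, integrate against $K$, and use (6) with $\bar p(1)=\xi_2/\xi_1$. We obtain

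$$\frac{\xi_1+\xi_2}{\xi_1}\,E-\lambda\ \ge\ \gamma I.\tag7$$

In particular $\lambda-E\le\xi_2E/\xi_1\le\xi_2/\sqrt{\xi_1}$.

*Step 2: stationarity forces such a response.* Let $w=\eta(t)-E\sigma(t)$. This vector is orthogonal to $\sigma(t)$, and $\|w\|^2=\xi_1-E^2$. Put $\beta(s)=-\langle\sigma(s),w\rangle$. The inner product of (5) with $w$ gives

$$\xi_1-E^2-\langle V,w\rangle=\int K\,\xi''(C)\,\beta(s)\,\mathrm ds .$$

We bound $\beta$ in two ways.

- By (4), (2) and positivity, $\langle\sigma(s),\eta(t)\rangle\ge0$. Hence $\beta\le CE$.
- Since $w\perp\sigma(t)$, we have $\beta\le\sqrt{1-C^2}\,\|w\|$.

Average the squares of these bounds with weights $1-C^2$ and $C^2$. This gives

$$\beta_+^2\le C^2(1-C^2)\,(E^2+\|w\|^2)=\xi_1\,C^2(1-C^2).$$

Since $V\to0$, we conclude that, as $t\to\infty$,

$$\xi_1-E^2-o(1)\ \le\ \sqrt{\xi_1}\int K\,C\,\xi''(C)\sqrt{1-C^2}\,\mathrm ds.\tag8$$

*Step 3: conclusion.* By Cauchy–Schwarz and (6), the square of the right side of (8) is at most

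$$\xi_1(\lambda-E)\,I\le\xi_2\sqrt{\xi_1}\,I .$$

Therefore $\liminf I\ge(\xi_1-E_{\rm GF}^2)^2/(\xi_2\sqrt{\xi_1})$. Inserting this bound and Lemma 2 into (7) proves the inequality.

If $E_{\rm GF}=E_{\rm typ}$, the inequality would give $E_{\rm typ}=\sqrt{\xi_1}$. This is false because $\xi_2>\xi_1$. ∎

**Proof of Theorem 1.** By Theorem 4, there are $T,\varepsilon>0$ with $E(T)=E_{\rm typ}+3\varepsilon$. Set

$$e_\alpha=e_0-\frac{E_{\rm typ}+2\varepsilon}{\sqrt\alpha}.$$

Part (i) follows from Theorem 3, since the risk decreases along both flows.

By Theorem 2, feasible laws with $\mathbb E_\nu\ell\le e_\alpha+\varepsilon/\sqrt\alpha$ cannot have $\Phi_\alpha(\nu)\to\Sigma_\infty$ along any sequence $\alpha\to\infty$. For large $\alpha$, their values therefore stay below $\Sigma_\infty$ by a fixed margin. Since $\sup\Sigma_\alpha\to\Sigma_\infty$, this proves (ii). For a stable equator the same argument applies to $\tilde\Sigma_\alpha\le\Sigma_\alpha$. ∎

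### 3.4 Applications: phase retrieval and spin glasses

**The size of the discrepancy in phase retrieval –** For $\ell_a$ we have $u=1/(a+y^{\star2})$ and

$$\xi(x)=8\,\mathbb E[u^2(3-y^{\star2})^2]\,x^2+24\,\mathbb E[u^2]\,x^4 .$$

The loss is therefore mixed. Moreover,

$$\frac{\xi_2}{\xi_1}=\frac{m_a+18}{m_a+6},\qquad m_a=\frac{\mathbb E[u^2(3-y^{\star2})^2]}{\mathbb E[u^2]}.$$

Since $u$ decreases in $y^{\star2}$, the $u^2$-weighted mean of $y^{\star2}$ is at most $1$. Jensen's inequality gives $m_a\ge4$, so $\xi_2/\xi_1\le2.2$. By Theorem 4, for every $a>0$,

$$1<\frac{E_{\rm GF}}{E_{\rm typ}}\le\frac{\xi_1+\xi_2}{2\sqrt{\xi_1\xi_2}}<1.08 .$$

At large $\alpha$, the typical energy is thus a good approximation for this loss, although it is not exact.

As $a\to0$ we have $m_a\to9$, and $\Sigma_\infty\to\frac12\log\frac95-\frac27\approx0.008$. For comparison, [1] reports a complexity of about $0.007$ at $a=0.01$ and $\alpha=6.5$.

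**A loss with a stable equator –** For $\ell=u(y^\star)(y^2-y^{\star2})^2$,

$$\mathbb E[(y^{\star2}-1)\ell'']=4\,\mathbb E\big[u\,(y^{\star2}-1)(3-y^{\star2})\big].$$

Take for $u$ an even bump supported in $\{1<y^{\star2}<3\}$, plus a small positive multiple of $1/(1+y^{\star2})$. This phase retrieval loss is mixed, satisfies Assumption A, and has a stable equator. Theorem 1 then applies to the refined complexity $\tilde\Sigma_\alpha$.

**Alignment of the labels –** Theorem 2 and Gaussian integration by parts give, for the typical laws,

$$\sqrt\alpha\;\mathbb E_{\nu_\alpha}[\varphi(y^\star)(y^2-1)]\to-2\chi_{\rm typ}\,\mathbb E[\varphi\ell''] .$$

Theorem 3 gives the same expression for the flow, with $\chi(T)$ in place of $\chi_{\rm typ}$. Since $\xi'(x)\le\xi_1x$ on $[0,1]$, equation (6) yields

$$\liminf_{T\to\infty}\chi(T)\ge E_{\rm GF}/\xi_1>\chi_{\rm typ}.$$

When $c_2>0$, as for $\ell_a$, the two alignment profiles are nonzero and have the same shape. The one produced by the flow has a strictly larger amplitude.

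**Spherical spin glasses –** The model of Section 3.1 also describes Gaussian landscapes (Appendix B.5). This gives the following statement.

**Corollary 5.** *Let $\xi=\sum_{p\ge2}c_px^p$ be a mixed polynomial. Let $H_N$ be the centered Gaussian field on $\mathcal S^{N-1}$ with covariance $\xi(\theta\cdot\tilde\theta)/N$. Along its gradient flow from an independent uniform point, $-H_N(\theta(t))\to E(t)$ in probability for each $t$, and*

$$\lim_{t\to\infty}E(t)>\frac{2\xi'(1)\sqrt{\xi''(1)}}{\xi'(1)+\xi''(1)} .$$

Over general mixtures, the ratio $E_{\rm GF}/E_{\rm typ}$ is unbounded. Take $\xi=x^2/2+p^{-7/4}x^p$ and let $p\to\infty$. Then $\xi_1\to1$ and $E_{\rm typ}\to0$. We also have $x\xi''(x)\sqrt{1-x^2}\le(1+o(1))\,\xi'(x)$ uniformly on $[0,1]$. By (8) and (6), $1-E_{\rm GF}^2\le E_{\rm GF}+o(1)$, so $E_{\rm GF}\ge0.6$ for large $p$.

## 4 Conclusion

For the mixed even losses considered here, and at large sample ratio, gradient flow does not stop at the energy of the most numerous minima. It goes deeper, because its memory of earlier positions favors the low Hermite degrees of the loss. For the phase retrieval loss of [1] the effect is small, which is consistent with the agreement seen there. The label laws differ as well, so it would be natural to compare next the instability thresholds that they predict.

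**Limitations –**

- The constant $\alpha_0$ is not explicit. We prove nothing about the moderate ratios simulated in [1].
- For $\ell_a$ at large $\alpha$, the signal is a descent direction at the equator. For that loss the theorem concerns $\Sigma_\alpha$, and the dynamics before any escape towards the signal.
- Typicality is meant in the sense of the annealed variational formula, as in [1]. We make no claim about quenched counts.
- We bound $E_{\rm GF}$ from both sides but do not compute it.

## A The Kac–Rice formula at large sample ratio

We prove Theorem 2. Write $F=\ell''$, $H=H(\nu|\mu_0)$ and $m(\nu)=\sqrt\alpha\,\mathbb E_\nu G$. Let $\rho_\nu$ be the law of $\sqrt\alpha\,(w-t(\nu))$ for $w\sim\mu_\alpha[\nu]$. Then

$$\Phi_\alpha(\nu)=\tfrac12-\tfrac12\log\mathbb E_\nu\ell'^2+\int\log x\,\rho_\nu(\mathrm dx)-\alpha H .$$

Assumption A gives $-C\le F\le C(1+y^2)$ and $G\le C(1+y^2)$. It also shows that $4\ell+G$ has quadratic growth, because the quartic terms cancel.

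We use the entropy inequality $\mathbb E_\nu f\le H+\log\mathbb Ee^f$. Let $f$ be centered, of polynomial growth, and bounded above by a function of quadratic growth. Dominated convergence gives $\alpha\log\mathbb Ee^{f/\sqrt\alpha}\to\frac12\mathbb Ef^2$. Hence, uniformly in $\nu$,

$$\alpha H\ge\sqrt\alpha\,\mathbb E_\nu f-\tfrac12\mathbb Ef^2-o(1).\tag9$$

### A.1 The Hessian bulk

**Lemma 3.** *Suppose that $\alpha H$ stays bounded and $m(\nu)\to m$. Then $\rho_\nu$ converges weakly to $\mathrm{sc}$ shifted by $m$.*

*Proof.* Split $F=F^\flat+F^\sharp$, where $F^\sharp=F\,\mathbf 1\{F>\alpha^{1/8}\}$. The entropy inequality for a small multiple of $F^\sharp$ gives $\mathbb E_\nu F^\sharp=O(1/\alpha)$. Thus $\alpha\,\nu(F^\sharp\ne0)\to0$. By the rank inequality, replacing $F$ with $F^\flat$ changes the spectral law by $o(1)$ in Kolmogorov distance.

After this replacement, the rescaled law has mean $m+o(1)$. For $j\ge2$, its $j$-th free cumulant is $\alpha^{1-j/2}\,\mathbb E_\nu(F^\flat)^j$.

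Pinsker's inequality gives $\|\nu-\mu_0\|_{\rm TV}=O(\alpha^{-1/2})$, so the second cumulant tends to $\mathbb EF^2=\xi_2$. For $j\ge3$ the cumulant is $O(\alpha^{-3(j-2)/8})$. The moments therefore converge to those of the shifted semicircle. ∎

For $m\ge2\sqrt{\xi_2}$, define

$$\Psi(m)=\frac12-\frac12\log\xi_1+\int\log(m+x)\,\mathrm{sc}(\mathrm dx)-\frac{m^2}{2(\xi_1+\xi_2)} .$$

The integral has derivative at most $1/\sqrt{\xi_2}$, and $1/\sqrt{\xi_2}<\chi_{\rm typ}$. Hence $\Psi$ is strictly decreasing. At $m=2\sqrt{\xi_2}$ the integral equals $\frac12+\frac12\log\xi_2$, so $\Psi(2\sqrt{\xi_2})=\Sigma_\infty$.

### A.2 The lower bound

Fix $m>2\sqrt{\xi_2}$ and $\varepsilon>0$. By truncating $G$, choose a bounded centered function $g$, even in $y^\star$, such that

$$\mathbb E[gG]=m,\qquad \mathbb Eg^2\le \frac{m^2}{\xi_1+\xi_2}+\varepsilon .$$

Let $\nu=(1+g/\sqrt\alpha)\,\mu_0$. Then $m(\nu)=m$ and $\mathbb E_\nu[y^\star\ell']=0$. Moreover, $\mathbb E_\nu\ell'^2\to\xi_1$ and $\alpha H\to\frac12\mathbb Eg^2$.

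We use the following description of the left edge [20], also recalled in [1, Appendix A.1]. Suppose that $v>0$, that $\alpha+vF$ is bounded below by a positive constant, and that $\alpha\,\mathbb E_\nu[(vF/(\alpha+vF))^2]<1$. Then

$$\inf\operatorname{supp}\mu_\alpha[\nu]\ge-\frac1v+\mathbb E_\nu\frac{\alpha F}{\alpha+vF}.$$

For $v=r\sqrt\alpha$ with $0<r<1/\sqrt{\xi_2}$, these conditions hold at large $\alpha$. They give

$$\inf\operatorname{supp}\rho_\nu\ge m-1/r-r\xi_2-o(1).$$

The right side is bounded below by a positive constant if $r$ is close to $1/\sqrt{\xi_2}$. So $\nu$ is feasible, and Lemma 3 yields $\liminf\Phi_\alpha(\nu)\ge\Psi(m)-\varepsilon$. Letting $m\downarrow2\sqrt{\xi_2}$ and $\varepsilon\downarrow0$, we obtain $\liminf_\alpha\sup\Sigma_\alpha\ge\Sigma_\infty$.

For these laws, $\mathbb E_\nu[y^{\star2}\ell''-y\ell']\to\mathbb E[(y^{\star2}-1)\ell'']$. If the equator is stable, the same lower bound therefore holds for $\tilde\Sigma_\alpha$.

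### A.3 The upper bound and the typical laws

Consider feasible laws $\nu=\nu_\alpha$ with $\Phi_\alpha(\nu)\ge0$. Jensen's inequality and the entropy inequality give

$$-\tfrac12\log\mathbb E_\nu\ell'^2\le\tfrac1s\big(H+\log\mathbb E|\ell'|^{-s}\big).$$

The law $\rho_\nu$ lives on $[0,\infty)$, and its mean is at most $m(\nu)$ by Fatou's lemma. By (9), $m(\nu)\le\alpha H+C$. Therefore

$$0\le C+H/s+\log(\alpha H+C)-\alpha H .$$

It follows that $\alpha H$ and $m(\nu)$ are bounded.

Let $f$ have quadratic growth, and put

$$f_\perp=f-\mathbb Ef-\frac{\mathbb E[fG]}{\xi_1+\xi_2}\,G .$$

By (9) applied to $\pm(f-\mathbb Ef)$, the quantity $\sqrt\alpha\,\mathbb E_\nu f_\perp$ is bounded. Pass to a subsequence on which it tends to some $z$, and on which $m(\nu)\to m$.

We now bound each term of $\Phi_\alpha$.

- Lemma 3 and feasibility give $m\ge2\sqrt{\xi_2}$. Since the means of $\rho_\nu$ are bounded, $\limsup\int\log x\,\mathrm d\rho_\nu\le\int\log(m+x)\,\mathrm{sc}(\mathrm dx)$.
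- Since $\nu\to\mu_0$ in total variation, $\liminf\mathbb E_\nu\ell'^2\ge\xi_1$.
- For small $|\tau|$, inequality (9) applies to $mG/(\xi_1+\xi_2)+\tau f_\perp$, because the total coefficient of $G$ is positive. This bounds $\alpha H$ from below.

Together these bounds give

$$\limsup\Phi_\alpha(\nu)\le\Psi(m)-\tau z+\tfrac12\tau^2\,\mathbb Ef_\perp^2 .$$

Taking $\tau=0$ proves that $\limsup_\alpha\sup\Sigma_\alpha\le\Sigma_\infty$.

Suppose now that $\Phi_\alpha(\nu)\to\Sigma_\infty$. The last display forces $m=2\sqrt{\xi_2}$, and then $z=0$. This is the claimed limit for $f$, and the value of $m$ is the same formula for $G$. By linearity it holds for $\ell=\frac14(4\ell+G)-\frac14G$. Since $\mathbb E[\ell G]=-\xi_1$, Theorem 2 follows. ∎

## B Derivation of the limiting dynamics

We prove Theorem 3, starting with the pinned flow. In B.1–B.3 we replace each $x_i$ by its projection on $\theta^{\star\perp}\simeq\mathbb R^{d-1}$. The matrix $X$ with these rows is independent of the labels $y_i^\star$. It satisfies $\|X\|\le2\sqrt n$ w.h.p.

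On the unit ball, put

$$W(\theta)=\sqrt\alpha\,\big(\hat R(\theta)-\mathbb E\hat R(\theta)\big).$$

On the equator $W=\sqrt\alpha(\hat R-e_0)$, and $t\mapsto\theta(t\sqrt\alpha)$ is the gradient flow of $W$.

### B.1 Semiconvexity, uniformly in $\alpha$

**Lemma 4.** *Let $M=\alpha^{1/8}$. Suppose that $\phi(y,y^\star)$ is Lipschitz in $y$ and satisfies*

$$|\phi(0,\cdot)|\le A,\qquad|\phi'|\le A(1+|y|),\qquad|\phi|,|\phi'|\le AM .$$

*For large $\alpha$, w.h.p.,*

$$\sup_{\|\theta\|\le1}\Big\|\frac1n\sum_i\phi(x_i\cdot\theta,y_i^\star)\,x_ix_i^\top-\mathbb E\big[\phi(x\cdot\theta,y^\star)\,xx^\top\big]\Big\|\le\frac{C_A}{\sqrt\alpha}.$$

*Proof.* It suffices to bound the quadratic form at the vectors $v$ of a $1/4$-net of the sphere. Take $2^{-j}$-nets of the ball, of size at most $e^{C(j+1)d}$, for $0\le j\le J=\lceil2\log_2\alpha\rceil$. The coarsest net is $\{0\}$. Let $\theta^j$ be the point of the $j$-th net nearest to $\theta$.

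Consider a link variable

$$Y=\big(\phi(x\cdot\theta^j,y^\star)-\phi(x\cdot\theta^{j-1},y^\star)\big)(x\cdot v)^2 .$$

By Cauchy–Schwarz, $\mathbb E|Y|^k\le C4^{-j}(CM)^{k-2}k!$ for $k\ge2$. The same bound holds at $j=0$ for $\phi(0,y^\star)(x\cdot v)^2$.

Bernstein's inequality and a union bound show that, w.h.p., all empirical deviations at level $j$ are at most

$$C\Big(2^{-j}\sqrt{(j+1)/\alpha}+M(j+1)/\alpha\Big).$$

These bounds sum to $O(\alpha^{-1/2})$ over $j\le J$.

It remains to pass from $\theta^J$ to $\theta$, which are at distance at most $\alpha^{-2}$. The expectation changes by $O(\alpha^{-2})$. The indices with $|x_i\cdot(\theta-\theta^J)|\le1/\alpha$ contribute $O(M/\alpha)$.

There are at most $4n/\alpha^2$ other indices. By a union bound, w.h.p. every submatrix of $X$ with that many rows has squared norm $O(d)$. These indices therefore also contribute $O(M/\alpha)$. ∎

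Split $W=W_4+W_\circ$ according to $\ell=uy^4+\ell_\circ$. Lemma 4 with $\phi=\ell_\circ''$ gives $\|\nabla^2W_\circ\|\le C$ on the ball.

Next apply the lemma to $\phi=u\min(y^2,M)$. This function lies below $uy^2$, and the truncation changes the expectation by $O(e^{-cM})$. We obtain $\nabla^2W_4\succeq-C$.

The function $W_4$ is homogeneous of degree four, while $\nabla W_\circ(0)=0$ and $W_\circ(0)\to0$ in probability. Hence $\theta\cdot\nabla W\le4W+C$. On the sphere, $\theta\cdot(\tilde\theta-\theta)=-\frac12\|\tilde\theta-\theta\|^2$. Thus there is a constant $L$ such that, w.h.p.,

$$W(\tilde\theta)\ge W(\theta)+\operatorname{grad}W(\theta)\cdot(\tilde\theta-\theta)-L\|\tilde\theta-\theta\|^2\tag{10}$$

for all $\theta,\tilde\theta$ in the sublevel set $\mathcal D=\{\|\theta\|=1,\ W\le1\}$.

### B.2 Approximate trajectories

**Lemma 5.** *Assume (10), and let $T=k_0h$ with $h,\delta\le1$. Suppose that $\theta_0,\dots,\theta_{k_0}\in\mathcal D$ satisfy $\|\operatorname{grad}W(\theta_k)\|\le B$ and, for $k<k_0$,*

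$$\Big\|\frac{\theta_{k+1}-\theta_k}h+\operatorname{grad}W(\theta_k)\Big\|\le\delta .$$

*Then the gradient flow $\hat\theta$ of $W$ started at $\theta_0$ satisfies*

$$\|\hat\theta(T)-\theta_{k_0}\|+|W(\hat\theta(T))-W(\theta_{k_0})|\le C_{L,B,T}\,(\sqrt h+\delta).$$

*Proof.* Write $g=\operatorname{grad}W$. The flow stays in $\mathcal D$. Adding (10) to its symmetric version gives

$$(g(\theta)-g(\tilde\theta))\cdot(\theta-\tilde\theta)\ge-2L\|\theta-\tilde\theta\|^2 .$$

Comparing the flow with its own time shifts yields $\|g(\hat\theta(t))\|\le Be^{2Lt}$.

Let $\Delta$ be the difference between $\hat\theta$ and the piecewise linear interpolation of the $\theta_k$. On the $k$-th interval, the interpolation is within $(B+1)h$ of $\theta_k$. Hence

$$\tfrac12\tfrac{\mathrm d}{\mathrm dt}\|\Delta\|^2\le2L\|\hat\theta-\theta_k\|^2+Ch+\delta\|\Delta\|\le C\big(\|\Delta\|^2+h+\delta^2\big).$$

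Gronwall's lemma bounds $\Delta$. Using (10) in both directions then bounds the difference of the energies. ∎

### B.3 An approximate trajectory from message passing

Fix $h=T/k_0$. In $\mathcal H$, let $\sigma_{k+1}$ be the normalization of $\sigma_k+hV(\sigma_k)$. Then

$$\frac{\sigma_{k+1}-\sigma_k}h=V(\sigma_k)+O(h),\qquad\sigma_k=\sigma(kh)+O_T(h).$$

Put $C_{kj}=\langle\sigma_k,\sigma_j\rangle$. By (2) and induction, there are numbers $r_k$ and $K_{kj}$, independent of $\alpha$, such that

$$\sigma_k=r_k\sigma_0+\sum_{j<k}K_{kj}\,\eta(\sigma_j),\qquad\nabla\mathcal E(\sigma_k)=\eta(\sigma_k)+\sum_{j<k}K_{kj}\,\xi''(C_{kj})\,\sigma_j.\tag{11}$$

We copy this scheme into $\mathbb R^{d-1}$. Let $\vartheta_0\sim\mathcal N(0,I/(d-1))$ point in the direction of the initial condition. Functions act coordinatewise, and we omit their argument $y_i^\star$. Define

$$\vartheta_k=r_k\vartheta_0+\sum_{j<k}K_{kj}\,\zeta_j,\qquad b_k=\sum_{j<k}K_{kj}\,\ell'(\omega_j),$$

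$$\omega_k=X\vartheta_k+\frac{b_k}{\sqrt\alpha},\qquad\zeta_k=-\sqrt\alpha\,\Big(\frac1nX^\top\ell'(\omega_k)-\mathbb E[\ell'']\,\vartheta_k\Big).$$

This is an approximate message passing iteration, with Onsager terms $b_k/\sqrt\alpha$ and $\mathbb E[\ell'']\vartheta_k$. We use state evolution [21], in the form that allows memory and nonlinearities of polynomial growth [22].

**State evolution –** Let $(\bar\omega_j)$ be a centered Gaussian vector, independent of $y^\star$, with covariances $\lim\vartheta_j\cdot\vartheta_k$. Let $\phi,\psi$ be smooth functions of $((\omega_j)_j,y^\star)$ whose derivatives grow at most polynomially. With expectations taken at $(\bar\omega,y^\star)$, set

$$Z[\phi]=\sqrt\alpha\,\Big(\frac1nX^\top\phi-\sum_j\mathbb E[\partial_{\omega_j}\phi]\,\vartheta_j\Big).$$

Then, in probability as $d\to\infty$,

$$\frac1n\sum_i\phi_i\to\mathbb E\phi,\qquad Z[\phi]\cdot Z[\psi]\to\mathbb E[\phi\psi],\qquad Z[\phi]\cdot\vartheta_0\to0.\tag{12}$$

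By induction, $\bar\omega_k$ has unit variance and $\zeta_k=-Z[\ell'(\omega_k)]$. Equations (1), (2) and (12) then show that the Gram matrix of $(\vartheta_0,\zeta_0,\zeta_1,\dots)$ converges to that of $(\sigma_0,\eta(\sigma_0),\eta(\sigma_1),\dots)$.

In particular $\bar\omega$ has covariance $(C_{kj})$, which does not depend on $\alpha$. Below, $O_h(\alpha^{-1/2})$ denotes a quantity whose norm is w.h.p. at most $C_{h,T}\,\alpha^{-1/2}$.

**The gradient –** Expand $\ell'(X\vartheta_k)=\ell'(\omega_k-b_k/\sqrt\alpha)$ to first order. The remainder is controlled by (12) and $\|X\|\le2\sqrt n$. We obtain

$$-\sqrt\alpha\,\nabla\hat R(\vartheta_k)=\zeta_k-\sqrt\alpha\,\mathbb E[\ell'']\,\vartheta_k+\frac1nX^\top\big[\ell''(\omega_k)\,b_k\big]+O_h(\alpha^{-1/2}).$$

Apply (12) to $\phi=\ell''(\omega_k)b_k$, and use (1):

$$\frac1nX^\top\big[\ell''(\omega_k)\,b_k\big]=\sum_{j<k}K_{kj}\,\xi''(C_{kj})\,\vartheta_j+\mathbb E[\ell'''(\bar\omega_k)\,b_k]\,\vartheta_k+O_h(\alpha^{-1/2}).$$

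Let $\theta_k=\vartheta_k/\|\vartheta_k\|$. This normalization has a vanishing effect, because $\|\vartheta_k\|\to1$ and all empirical moments of $X\vartheta_k$ are bounded.

The multiples of $\vartheta_k$ disappear under projection on the tangent space. Comparing with (11), we see that $-\operatorname{grad}W(\theta_k)$ equals the copy of $V(\sigma_k)$ up to $O_h(\alpha^{-1/2})$. For large $\alpha$, the gradient conditions of Lemma 5 therefore hold with

$$B=\sup\|V\|+1,\qquad\delta=O(h)+O_h(\alpha^{-1/2}).$$

**The observables –** For smooth $f$ with derivatives of polynomial growth, the same expansion gives

$$\sqrt\alpha\,\Big(\frac1n\sum_if(x_i\cdot\theta_k,y_i^\star)-\mathbb Ef\Big)=-\sum_{j<k}K_{kj}\,\mathbb E\big[f'(\bar\omega_k)\,\ell'(\bar\omega_j)\big]+O_h(\alpha^{-1/2}).$$

For $f=\ell$, the main term is $-\mathcal E(\sigma_k)=-E(kh)+O_T(h)$. In particular $\theta_k\in\mathcal D$ for small $h$ and large $\alpha$.

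For $f=\varphi(y^\star)(y^2-1)$, the main term is $-2\,\mathbb E[\varphi\ell'']\sum_jK_{kj}C_{kj}$. If $c_2=0$, the prefactor vanishes. Otherwise, by (11) and (4), the numbers $\sum_jK_{kj}C_{kj}$ and $\chi(kh)$ are the values at $\sigma_k$ and at $\sigma(kh)$ of the Lipschitz function $\langle\sigma,J_2\sigma\rangle/\sqrt{2c_2}$. They therefore differ by $O_T(h)$.

Finally, Lemma 4 with $\phi=\varphi$ shows that $\sqrt\alpha\,Q_\varphi$ is w.h.p. Lipschitz on the equator, with a constant independent of $\alpha$. Choose first $h$ small and then $\alpha$ large. Lemma 5 now proves Theorem 3 for the pinned flow.

### B.4 The free flow

Fix $\alpha$, and start the pinned flow at the normalized projection of the free initial point. The two initial points are at distance $o(1)$. Both have risk $e_0+o(1)$ and bounded gradient.

We have $\ell''\ge-C$ and $y\ell'\le4\ell+C(1+y^2+y^{\star2})$. As in B.1, $\hat R$ therefore satisfies (10) on the subset $\{\hat R\le e_0+1\}$ of the full sphere, with a constant independent of $d$.

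The pinned flow solves the free equation up to a force along $\theta^\star$, of size

$$\Big|\frac1n\sum_iy_i^\star\,\ell'(y_i,y_i^\star)\Big|,\qquad y_i=x_i\cdot\theta(t).$$

By evenness, the pinned trajectory and the values $\ell'(y_i,y_i^\star)$ do not depend on the signs of the $y_i^\star$. Averaged over these signs, the squared force equals $n^{-2}\sum_iy_i^{\star2}\,\ell'(y_i,y_i^\star)^2$.

The bound on the risk gives $\sum_iu(y_i^\star)y_i^4\le Cn$, and hence $\sum_i\ell'(y_i,y_i^\star)^2\le Cn^{3/2}$. The averaged squared force is thus $O(n^{-1/2}\log n)$ w.h.p., uniformly in time.

By Gronwall's lemma, the two flows stay at distance $o(1)$ on $[0,T\sqrt\alpha]$, in probability. As in Lemma 5, their gradients remain bounded, so (10) shows that their risks differ by $o(1)$. The same holds for $Q_\varphi$, which is Lipschitz on the sphere. This completes the proof of Theorem 3. ∎

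### B.5 Gaussian landscapes

For Corollary 5, keep the definition of $\vartheta_k$ and set

$$\zeta_k=-\nabla H_N(\vartheta_k)-\sum_{j<k}K_{kj}\,\xi''(C_{kj})\,\vartheta_j .$$

State evolution for mixed $p$-spin Hamiltonians [23] gives $\zeta_j\cdot\zeta_k\to\xi'(C_{jk})$ and $\zeta_k\cdot\vartheta_0\to0$. This is the convergence of Gram matrices used in B.3.

The first two derivatives of $H_N$ are w.h.p. bounded on the ball of radius $2$, by a constant that depends only on $\xi$. Lemma 5 therefore applies with $W=H_N$.

Taylor's formula along the scheme, together with $H_N(\theta_0)\to0$, gives

$$-H_N(\theta_{k_0})=h\sum_{k<k_0}\|V(\sigma_k)\|^2+O_T(h)=E(T)+O_T(h)$$

with high probability. Letting $h\to0$ and applying Theorem 4 proves the corollary. ∎
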